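# A Short Proof of Linear Convergence for Decentralized Sporadic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized sporadic federated learning (`DSpodFL`), clients compute gradients and exchange models at random, with probabilities that vary across the network and over time. The main theorem of Zehtabi et al. (2025) asserts that, for strongly convex losses, the average model error and the consensus error decay geometrically to explicit levels. Its proof uses six lemmas and a long eigenvalue calculation. We replace these by one scalar inequality, valid for a whole interval of weightings of the two errors. The theorem is false as printed, as two-client quadratic examples show, so we prove a corrected form. Whenever the published rate is below one, the published inequality holds, with all of its constants, after both sides are multiplied by an explicit matrix $I+O(\alpha)$, where $\alpha$ is the learning rate. Our own rate is at least as fast, and it is below one for every positive lower bound on the computation probabilities. The same approach gives the companion non-convex theorem with its original constants.

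## 1 Introduction

Decentralized federated learning trains a common model without a server, by combining local stochastic gradient descent (SGD) with averaging between neighbors. When devices and links are unevenly available, it is natural to let both operations occur at random. Zehtabi et al. (2025), cited below as [Z], formalized this as `DSpodFL`. Their main result [Z, Thm. 4.11] is a last-iterate bound for strongly convex losses and a constant learning rate.

**Motivation and key challenges.** Sporadic computation biases the average gradient, and the bias changes with time, so the iteration has no fixed point to contract toward. The analysis in [Z] compares each step with a full gradient step and treats idle clients as errors. This yields a $2\times2$ system of inequalities, and most of the work goes into its spectral radius. Two difficulties remain. The errors charged to idle clients can exceed the available contraction, and a spectral radius does not bound the action of a matrix entry by entry. This leads to the following question:

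> *Can both errors of `DSpodFL` be controlled by one elementary inequality, however rarely the clients compute?*

**Contributions.** We show that they can.

- *A one-lemma proof.* A weighted sum of the two errors contracts for every weight in an explicit interval (Lemma 4.3). The two endpoints give the two rows of the main bound (Theorem 4.4). The complete argument is Appendix A, and it uses only textbook inequalities.
- *A correction with no loss in the constants.* We identify the assertions of [Z, Thm. 4.11] that fail (Sec. 5). Whenever the published rate is below one, our rate and offsets are no larger than the published ones (Proposition 4.5). The only additions are two cross terms, and neither can be deleted.
- *The non-convex case.* A similar weighted sum gives [Z, Thm. 4.12] in a few lines (Theorem 4.6).

## 2 Related Works

To our knowledge, the argument in [Z] is the only one published for this theorem. The sequel by Zehtabi et al. (2026) concerns gradient tracking with non-convex losses. Table 1 compares the two arguments.

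| | Supporting results | Eigenvalue analysis | Rate below one | Gradient diversity | Indicator variables |
|---|---|---|---|---|---|
| [Z] | 6 lemmas, 1 proposition | 5 steps, 3 auxiliary parameters | only if $d>1-\mu^2/(2\beta^2)$ | bounded at every point | uncorrelated |
| This paper | 1 lemma | none | for every $d>0$ | bounded at the optimum | any dependence within an iteration |

*Table 1: The strongly convex analyses. Here $d$ is the least computation probability, and $\mu,\beta$ are the convexity and smoothness constants.*

**Decentralized SGD.** Yuan et al. (2016) quantify the bias of decentralized gradient descent at a constant learning rate. Koloskova et al. (2020) handle random topologies by combining a descent recursion with a consensus recursion, and the first step of our proof is of this standard kind. Larsson and Michelusi (2025) give a short analysis based on contraction to a fixed point. These works do not address the time-varying bias of sporadic computation. Random agent activity was studied earlier for diffusion algorithms by Zhao and Sayed (2015).

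**Proof techniques.** Adding a multiple of the consensus error to the optimization error is a known device (e.g., Vogels et al., 2023). The closest instances we know are those of Alghunaim (2026) and Alghunaim et al. (2026) for gradient tracking, whose weight has the same order as our lower endpoint. Splitting a stochastic gradient at the optimum follows Needell et al. (2016). The three-point identity is due to Chen and Teboulle (1993). It is applied to individual losses by Mishchenko et al. (2020), and the perturbed strong convexity lemma of Karimireddy et al. (2020) is closely related. What we add is the use of this identity on the active clients only, together with an interval of weights wide enough to bound both errors.

## 3 Decentralized Sporadic Federated Learning

### 3.1 The Updates in Matrix Form

There are $m$ clients with losses $F_i:\mathbb R^n\to\mathbb R$, and the objective is $F=\frac1m\sum_iF_i$. The local models $\theta_i^{(k)}$ form the rows of $\Theta^{(k)}$, and their mean is $\bar\theta^{(k)}$. From a deterministic start, `DSpodFL` iterates

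$$\Theta^{(k+1)}=P^{(k)}\Theta^{(k)}-\alpha V^{(k)}\big(\nabla^{(k)}+E^{(k)}\big). \tag{1}$$

The rows of $\nabla^{(k)}$ are the gradients $\nabla F_i(\theta_i^{(k)})$, and the rows of $E^{(k)}$ are noise vectors $\epsilon_i^{(k)}$. The diagonal matrix $V^{(k)}$ holds the computation indicators $v_i^{(k)}\in\{0,1\}$. The links in use determine the random matrix $P^{(k)}$, which is symmetric and doubly stochastic.

With $\theta^\star$ the minimizer of $F$, the two errors and the error vector are

$$a^{(k)}=\|\bar\theta^{(k)}-\theta^\star\|^2,\qquad c^{(k)}=\frac1m\sum_i\|\theta_i^{(k)}-\bar\theta^{(k)}\|^2,\qquad \nu^{(k)}=\begin{bmatrix}\mathbb E\,a^{(k)}\\ m\,\mathbb E\,c^{(k)}\end{bmatrix}.$$

Vector inequalities are entrywise. We write $\rho(\cdot)$ for the spectral radius and put $J=\frac1m\mathbf 1\mathbf 1^T$.

### 3.2 The Published Statement

In [Z], the losses are $\beta$-smooth and $\mu$-strongly convex, with $\|\nabla F(\theta)-\nabla F_i(\theta)\|\le\delta+\zeta\|\theta-\theta^\star\|$. The noise variance is at most $\sigma^2$, the computation probabilities lie in $[d,d_{\max}]$, and $\rho(\mathbb E[(P^{(k)})^2]-J)\le\tilde\rho$. The learning rate satisfies

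$$\alpha<\min\left\{\frac1\mu,\ \frac{1-\tilde\rho}{\sqrt{12d_{\max}(1+\tilde\rho)(\zeta^2+2\beta^2)}},\ \left(\frac{\mu(1-\tilde\rho)^2}{48d_{\max}^2\beta^2(\zeta^2+2\beta^2(1-d))}\right)^{1/3}\right\}. \tag{2}$$

Put $\chi=(1+\tilde\rho)/(1-\tilde\rho)$. The theorem bounds $d_{\max}$ by $1$ and uses

$$\Phi=\begin{bmatrix}(1+\mu\alpha)\Big((1-\mu\alpha)^2+\frac{2\alpha(1-d)\beta^2}{\mu}\Big)&(1+\mu\alpha)\frac{\alpha\beta^2}{m\mu}\\[4pt] 3\chi m\alpha^2\big(\zeta^2+2\beta^2(1-d)\big)&\frac{1+\tilde\rho}2+3\chi\alpha^2(\zeta^2+2\beta^2)\end{bmatrix},$$

$$\Psi=\begin{bmatrix}\frac{2\alpha}\mu(1+\mu\alpha)(1-d)\delta^2+\frac{\alpha^2\sigma^2}m\\[4pt] m\alpha^2(3\chi\delta^2+\sigma^2)\end{bmatrix}.$$

It makes three assertions:

$$\rho(\Phi)<1, \tag{Z1}$$

$$\nu^{(K)}\le\rho(\Phi)^K\nu^{(0)}+\frac{\Psi}{1-\rho(\Phi)}, \tag{Z2}$$

$$\lim_{K\to\infty}\nu^{(K)}\le\frac{\Psi}{2A\alpha}. \tag{Z3}$$

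We read the limit as a limit superior. Since [Z] derives (Z3) from (Z2) through $0<2A\alpha\le1-\rho(\Phi)$, we let $A$ be any constant with this property. The formula for $A$ in [Z, App. F.3] does not always have it: that formula grows like $(1-\tilde\rho)^{-2/3}$, whereas $1-\rho(\Phi)\le1-\Phi_{11}\le2\mu\alpha$.

## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 4.1 (Convex losses).** Every $F_i$ is $\beta$-smooth and $\mu$-strongly convex, and $\|\nabla F_i(\theta^\star)\|\le\delta$.

**Assumption 4.2 (Randomness).** Let $\mathbb E_k$ denote expectation given the history before iteration $k$. There are constants $0<d\le D\le1$ and $0\le\tilde\rho<1$ such that, for all $i$ and $k$:

- (a) $d_i^{(k)}:=\mathbb E_k[v_i^{(k)}]\in[d,D]$.
- (b) $\rho\big(\mathbb E_k[(P^{(k)})^2]-J\big)\le\tilde\rho$.
- (c) Given the history, $V^{(k)}$ and $P^{(k)}$, the vectors $\epsilon_i^{(k)}$ are centered and pairwise uncorrelated, with second moments at most $\sigma^2$.

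Assumption 4.1 keeps the diversity condition of [Z] at the single point $\theta^\star$. Assumption 4.2 spells out the conditioning that [Z, Apps. E and F] uses when it factors expectations. No separate connectivity assumption is needed, because (2) already forces $\tilde\rho<1$. For a bound at time $K$, the assumption is needed only for $k<K$.

Define

$$p=1-\sqrt{\tilde\rho},\qquad \gamma=\frac{\max\{5d,\ 11d-3\}}6\in\Big[\frac{5d}6,\frac{4d}3\Big],\qquad q=1-\alpha\mu\gamma,$$

$$\psi=\begin{bmatrix}\psi_1\\ \psi_2\end{bmatrix}=\begin{bmatrix}\frac{2\alpha}\mu(1+\mu\alpha)(1-d)\delta^2+\frac{\alpha^2D\sigma^2}m\\[4pt] m\alpha^2D\big(\frac{2\delta^2}p+\sigma^2\big)\end{bmatrix}.$$

Our condition on the learning rate is

$$0<\alpha\beta\le\min\Big\{\frac13,\ \frac p{\sqrt{6D}}\Big\}. \tag{3}$$

### 4.2 One Inequality for Both Errors

**Lemma 4.3 (Weighted error).** *(Proof in Appendix A.1.) Suppose that Assumptions 4.1 and 4.2 and condition (3) hold. For every weight $w$ with*

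$$w_-:=\frac{2\alpha\beta D}p\ \le\ w\ \le\ \frac p{3\alpha\beta}=:w_+$$

*and every $k\ge0$,*

$$\mathbb E_k\big[a^{(k+1)}+wc^{(k+1)}\big]\le q\big(a^{(k)}+wc^{(k)}\big)+\psi_1+\frac wm\psi_2 .$$

The second bound in (3) says exactly that $w_-\le w_+$.

The idea is to split each local gradient as $\big(\nabla F_i(\theta_i)-\nabla F_i(\theta^\star)\big)+\nabla F_i(\theta^\star)$. The first part pulls toward $\theta^\star$ whichever clients are active, and its square is absorbed by the convexity of the same $F_i$. The second parts are constant and sum to zero, so they contribute little when nearly all or nearly none of the clients compute. Thus an idle client never produces an error proportional to $\beta\|\bar\theta-\theta^\star\|$.

### 4.3 Main Theorem and Discussion for the Convex Case

**Theorem 4.4 (Strongly convex convergence).** *(Proof in Appendix A.2.) Suppose that Assumptions 4.1 and 4.2 and condition (3) hold, and let*

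$$M=\begin{bmatrix}1&\frac{2\alpha\beta D}{mp}\\[3pt] \frac{3m\alpha\beta}p&1\end{bmatrix}.$$

*Then $0<q<1$ and, for every $K\ge0$,*

$$\nu^{(K)}\le M\nu^{(K)}\le M\Big(q^K\nu^{(0)}+\frac{\psi}{1-q}\Big). \tag{4}$$

*Consequently,*

$$\limsup_{K\to\infty}\nu^{(K)}\le\frac1{\mu\gamma}\,M\begin{bmatrix}\frac2\mu(1+\mu\alpha)(1-d)\delta^2+\frac{\alpha D\sigma^2}m\\[4pt] m\alpha D\big(\frac{2\delta^2}p+\sigma^2\big)\end{bmatrix}. \tag{5}$$

The next proposition compares these constants with the published ones. It plays no part in proving the theorem.

**Proposition 4.5 (Recovering the published bounds).** *(Proof in Appendix B.) Suppose that Assumptions 4.1 and 4.2 hold, take $D=1$, and assume $\rho(\Phi)<1$.*

- *(a) Condition (3) holds, $q\le\rho(\Phi)$, and $\psi\le\Psi$. Hence (Z2) and (Z3) are true after both sides are multiplied by $M$.*
- *(b) If (2) holds with $d_{\max}=1$, then the second row of (Z3) is true without $M$.*

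**Discussion on convergence.** Theorem 4.4 gives geometric decay of the last iterate for time-varying probabilities and any $d>0$. As $\alpha\to0$, the limiting consensus error is $O(\alpha)$. The limiting average error consists of a sporadicity term proportional to $(1-d)\delta^2$, a noise term proportional to $\alpha\sigma^2/m$, and an $O(\alpha^2)$ term contributed by $M$. The last of these accounts for the usual bias of decentralized gradient descent, which (Z3) omits.

**Range of learning rates.** Since $(1-\tilde\rho)^2\le2(1+\tilde\rho)p^2$, condition (2) with $d_{\max}=D$ implies the second bound in (3). It also implies the first when $D\ge3/8$. For smaller $D$, assertion (Z1) fails, and (2) can admit learning rates at which the algorithm diverges (Examples 5.1 and 5.3).

### 4.4 Analysis for the Non-Convex Case

**Theorem 4.6 (Non-convex convergence).** *(Proof in Appendix C.) Suppose that Assumption 4.2 holds, that every $F_i$ is $\beta$-smooth with $\|\nabla F_i\|\le\delta+\zeta\|\nabla F\|$, and that $F\ge F^\star$. Let $\alpha\beta\le1$ and $2\alpha^2\beta^2D<p^2$, and put*

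$$\omega=\frac{\beta^2Dp}{2(p^2-2\alpha^2\beta^2D)},\qquad \eta=\frac12-\zeta^2(1-d)-\frac{4\omega\alpha^2D\zeta^2}p .$$

*Then*

$$\frac\eta{K+1}\sum_{k=0}^K\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2\le\frac{F(\bar\theta^{(0)})-F^\star}{\alpha(K+1)}+\frac{\omega c^{(0)}}{K+1}+\alpha^2\omega D\Big(\frac{4\delta^2}p+\sigma^2\Big)+(1-d)\delta^2+\frac{\alpha\beta D\sigma^2}{2m}.$$

Appendix C also checks that this implies [Z, Thm. 4.12] term by term.

## 5 Examples: Why the Statement Must Be Corrected

**Example 5.1 (Failure of (Z1)).** With $x=\mu\alpha$, expanding the first entry of $\Phi$ gives

$$\Phi_{11}=1-x(1+x)\Big(1-\frac{2(1-d)\beta^2}{\mu^2}\Big)+x^3. \tag{6}$$

The spectral radius of a nonnegative matrix is at least each diagonal entry. So $\rho(\Phi)>1$ for every $\alpha>0$ once $2(1-d)\beta^2\ge\mu^2$, and in particular whenever $d\le1/2$.

**Example 5.2 (Both cross terms are needed).** Take $m=2$, $P^{(k)}=J$, $V^{(k)}=I$, no noise, and

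$$F_1(\theta)=\tfrac12\theta^2+\theta,\qquad F_2(\theta)=\theta^2-\theta .$$

Then $\theta^\star=0$, $\mu=\delta=d=1$, $\beta=2$, $\zeta=\frac12$ and $\tilde\rho=\Psi_1=0$. For small $\alpha$, condition (2) holds and $\rho(\Phi)=1-\alpha+O(\alpha^2)<1$. Writing $\theta_1=z-y$ and $\theta_2=z+y$, the iteration becomes

$$z^+=z-\tfrac\alpha2(3z+y),\qquad y^+=\alpha-\tfrac\alpha2(z+3y).$$

- Starting from $z=y=0$ gives $z^{(2)}=-\alpha^2/2$. The first row of (Z2) asserts $z^{(2)}=0$.
- The first row of (Z3) asserts $z^{(k)}\to0$, whatever the value of $A$. The first recursion would then give $y^{(k)}\to0$, after which the second would give $y^{(k)}\to\alpha$, a contradiction.
- Starting from $y=0$ gives $\nu_2^{(1)}=2\alpha^2(1-z^{(0)}/2)^2$, which is unbounded in $z^{(0)}$. The second row of (Z2) asserts a bound independent of $z^{(0)}$.

In particular, neither off-diagonal entry of $M$ in (4) can be replaced by zero.

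**Example 5.3 (A cap on $\alpha\beta$ is needed).** Take $m=2$, $P^{(k)}=J$, no noise, and $F_1(x)=F_2(x)=\frac12(x_1^2+10x_2^2)$ on $\mathbb R^2$. Let the indicators be independent with mean $d=d_{\max}=10^{-4}$. Then $\alpha=\frac12$ satisfies (2). If the second coordinates of the two models are $z-y$ and $z+y$, then

$$z^+=\big(1-\tfrac52(v_1+v_2)\big)z-\tfrac52(v_2-v_1)y .$$

The cross term in the square has mean zero by symmetry, so $\mathbb E_k(z^+)^2\ge(1+\frac52d)z^2$. The mean-square error therefore diverges whenever $z^{(0)}\ne0$.

## 6 Conclusion and Limitations

The strongly convex analysis of `DSpodFL` reduces to one weighted inequality, used at two weights. It proves a corrected form of the main theorem of [Z], with no loss in the rate or the offsets, and it covers arbitrarily small computation probabilities. We have shown that the two cross terms are necessary, but not that their sizes are optimal. As in [Z], mixing must contract in expectation at each iteration. Diminishing learning rates are not treated.

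## Appendix A Proofs of the Main Results

Fix an iteration $k$ and drop its index. A superscript $+$ marks the next iterate. For $m\times n$ matrices put $\langle X,X'\rangle=\frac1m\operatorname{tr}(X^TX')$ and $|X|^2=\langle X,X\rangle$. Then $J$ and $J^\perp=I-J$ act as complementary orthogonal projections.

We use the standard bounds on the Bregman divergence $B_i(x,y)=F_i(x)-F_i(y)-\nabla F_i(y)^T(x-y)$ of a $\beta$-smooth, $\mu$-strongly convex function (Nesterov, 2004, Sec. 2.1):

$$\max\Big\{\frac\mu2\|x-y\|^2,\ \frac1{2\beta}\|\nabla F_i(x)-\nabla F_i(y)\|^2\Big\}\le B_i(x,y)\le\frac\beta2\|x-y\|^2. \tag{7}$$

### A.1 Proof of Lemma 4.3

**Step 1: Expanding the update.** Let $Z=\mathbf 1(\bar\theta-\theta^\star)^T$, $Y=J^\perp\Theta$ and $G=V\nabla$, so that $a=|Z|^2$ and $c=|Y|^2$. Since $PJ=JP=J$,

$$Z^+=Z-\alpha J(G+VE),\qquad Y^+=PY-\alpha J^\perp(G+VE).$$

By Assumption 4.2(c), all cross terms with the noise have mean zero, $\mathbb E_k|JVE|^2\le D\sigma^2/m$, and $\mathbb E_k|J^\perp VE|^2\le D\sigma^2$. By Assumption 4.2(b) and $JY=0$,

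$$\mathbb E_k|PY|^2=\langle Y,(\mathbb E_kP^2-J)Y\rangle\le(1-p)^2c.$$

Apply Minkowski's inequality to $PY-\alpha J^\perp G$, and then use $((1-p)x+y)^2\le(1-p)x^2+y^2/p$, which is convexity of the square. We obtain

$$\mathbb E_kc^+\le(1-p)c+\frac{\alpha^2}p\mathbb E_k|J^\perp G|^2+\alpha^2D\sigma^2. \tag{8}$$

Now put $s_i=\nabla F_i(\theta^\star)$ and $u_i=\nabla F_i(\theta_i)-s_i$. Write $G=U+S$, where $U$ and $S$ have rows $v_iu_i$ and $v_is_i$. Condition (3) and $w\le w_+$ give $\max\{1,w/p\}\le1/(3\alpha\beta)$. Using $|X+X'|^2\le2|X|^2+2|X'|^2$ and $|JU|^2+|J^\perp U|^2=|U|^2$, we get

$$|JG|^2+\frac wp|J^\perp G|^2\le\frac2{3\alpha\beta}|U|^2+2|JS|^2+\frac{2w}p|S|^2 .$$

Expand $|Z^+|^2$, add $w$ times (8), and use $\mathbb E_k|S|^2\le D\delta^2$:

$$\begin{aligned}\mathbb E_k[a^++wc^+]\le{}&a+w(1-p)c+\frac{\alpha^2D\sigma^2}m+\frac wm\psi_2\\ &+\alpha\,\underbrace{\mathbb E_k\Big[\frac2{3\beta}|U|^2-2\langle Z,U\rangle\Big]}_{T_1}+\alpha\,\underbrace{\mathbb E_k\Big[2\alpha|JS|^2-2\langle Z,JS\rangle\Big]}_{T_2}.\end{aligned} \tag{9}$$

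**Step 2: Descent at each active client.** The definition of $B_i$ gives the three-point identity

$$u_i^T(\bar\theta-\theta^\star)=B_i(\bar\theta,\theta^\star)+B_i(\theta^\star,\theta_i)-B_i(\bar\theta,\theta_i).$$

Apply (7) to each term. For the middle term, average the two lower bounds with weights $\frac13$ and $\frac23$. This yields

$$\frac2{3\beta}\|u_i\|^2-2u_i^T(\bar\theta-\theta^\star)\le-\mu a-\frac\mu3\|\theta_i-\theta^\star\|^2+\beta\|\theta_i-\bar\theta\|^2 .$$

Multiply by $d_i\in[d,D]$ and average over $i$. With $\bar d=\frac1m\sum_id_i$ and $\frac1m\sum_i\|\theta_i-\theta^\star\|^2=a+c$, the result is

$$T_1\le-\mu\bar d\,a-\frac{\mu d}3(a+c)+\beta Dc. \tag{10}$$

**Step 3: The bias.** Since $\sum_is_i=0$, we have $\sum_iv_is_i=-\sum_i(1-v_i)s_i$. Hence $|JS|\le\delta\min\{\bar v,1-\bar v\}$, where $\bar v=\frac1m\sum_iv_i$. Put $h=\min\{\bar d,1-\bar d\}\le1-d$. Then $\mathbb E_k|JS|\le h\delta$ and $\mathbb E_k|JS|^2\le h\delta^2$. Since $2\delta\sqrt a\le\mu a/2+2\delta^2/\mu$,

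$$T_2\le2\alpha h\delta^2+2h\delta\sqrt a\le\frac{\mu h}2a+\frac2\mu(1+\mu\alpha)(1-d)\delta^2. \tag{11}$$

**Step 4: Collecting coefficients.** Substitute (10) and (11) into (9). The constant terms add up to $\psi_1+w\psi_2/m$.

The coefficient of $a$ is $1-\alpha\mu(\bar d-h/2+d/3)$. This is at most $q$, because $\bar d\ge d$ gives

$$\bar d-\frac h2+\frac d3=\max\Big\{\frac{\bar d}2,\frac{3\bar d-1}2\Big\}+\frac d3\ge\gamma .$$

The coefficient of $c$ is $w(1-p)+\tau-r/3$, where $r=\alpha\mu d$ and $\tau=\alpha\beta D$. Condition (3) gives $r\le\tau\le p/2$. Since $w\ge w_-=2\tau/p$,

$$w\Big(p-\frac{4r}3\Big)\ge2\tau-\frac{2\tau}p\cdot\frac{4r}3\ge2\tau-\frac{4r}3\ge\tau-\frac r3 .$$

So the coefficient of $c$ is at most $w(1-4r/3)$, which is at most $wq$ because $\gamma\le4d/3$. ∎

### A.2 Proof of Theorem 4.4

We have $0<\alpha\mu\gamma\le4/9$, so $0<q<1$. Take full expectations in Lemma 4.3. The case $w=w_-$, and the case $w=w_+$ multiplied by $m/w_+$, are the two rows of

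$$M\nu^{(k+1)}\le q\,M\nu^{(k)}+M\psi .$$

Iterating and summing the geometric series gives the second inequality in (4). The first holds because $M-I$ and $\nu^{(K)}$ are nonnegative. Letting $K\to\infty$ and using $1-q=\alpha\mu\gamma$ gives (5). ∎

## Appendix B Proof of Proposition 4.5

We use

$$(1-\tilde\rho)^2=p^2\big(1+\sqrt{\tilde\rho}\big)^2\le2(1+\tilde\rho)p^2. \tag{12}$$

**(a)** Both $\Phi_{11}$ and $\Phi_{22}$ are at most $\rho(\Phi)<1$. From $\Phi_{22}<1$ we get $12(1+\tilde\rho)\alpha^2\beta^2<(1-\tilde\rho)^2$. This gives $\alpha^2\beta^2<1/12$ and, by (12), $6\alpha^2\beta^2<p^2$. So (3) holds.

From $\Phi_{11}<1$ and (6) we get

$$2(1-d)\beta^2<\mu^2. \tag{13}$$

Since $\beta\ge\mu$, the last bracket in (6) lies in $(0,2d-1]$. Since also $x=\mu\alpha\le1/3$ and $d\le1$,

$$1-\rho(\Phi)\le1-\Phi_{11}\le\frac43x(2d-1)\le x\,\frac{11d-3}6\le1-q .$$

Finally, $\psi_1=\Psi_1$. With $\lambda=\sqrt{\tilde\rho}$, the inequality $2(1+\lambda)\le3(1+\lambda^2)$ gives $2/p\le3\chi$, so $\psi_2\le\Psi_2$. The claim now follows from (4).

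**(b)** Put $t=\alpha\beta/p$ and $\psi'=\psi_2/m$. By (2) and (12), $t^2<1/12$, so $w=1$ is allowed in Lemma 4.3. Therefore

$$\limsup_k\mathbb E[a^{(k)}+c^{(k)}]\le\frac{\psi_1+\psi'}{1-q}.$$

Inserting $|G|^2\le2\beta^2(a+c)+2\delta^2$ into (8) gives $\mathbb E_kc^+\le(1-p)c+2pt^2(a+c)+\psi'$. Hence

$$\limsup_k\mathbb E\,c^{(k)}\le\frac{2t^2(\psi_1+\psi')}{1-q}+\frac{\psi'}p .$$

By (13), $2(1-d)\beta/\mu<1$, and so $t\psi_1\le\frac{4\alpha^2\delta^2}{3p}+t\alpha^2\sigma^2\le\frac23\psi'$. Also $1-q\le\frac43pt$. It follows that

$$\limsup_k\nu_2^{(k)}\le\Big(\frac{8t}3+2t^2\Big)\frac{\psi_2}{1-q}\le\frac{\psi_2}{1-q}\le\frac{\Psi_2}{2A\alpha}.\qquad∎$$

## Appendix C Proof of Theorem 4.6

Let $g=\|\nabla F(\bar\theta)\|^2$ and $\bar G=\frac1m\sum_iv_i\nabla F_i(\theta_i)$. Smoothness, $\alpha\beta\le1$ and Assumption 4.2(c) give the usual descent inequality

$$\mathbb E_kF(\bar\theta^+)\le F(\bar\theta)-\frac\alpha2g+\frac\alpha2\mathbb E_k\|\nabla F(\bar\theta)-\bar G\|^2+\frac{\alpha^2\beta D\sigma^2}{2m}.$$

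By Jensen's inequality, and separating $v_i=1$ from $v_i=0$,

$$\mathbb E_k\|\nabla F(\bar\theta)-\bar G\|^2\le\frac1m\sum_i\mathbb E_k\|\nabla F_i(\bar\theta)-v_i\nabla F_i(\theta_i)\|^2\le\beta^2Dc+2(1-d)(\delta^2+\zeta^2g).$$

The derivation of (8) did not use convexity, and here $\mathbb E_k|G|^2\le D(2\beta^2c+4\delta^2+4\zeta^2g)$. Add $\alpha\omega$ times (8) to the descent inequality. Since $\omega(p-2\alpha^2\beta^2D/p)=\beta^2D/2$, the quantity $W=F(\bar\theta)-F^\star+\alpha\omega c\ge0$ satisfies

$$\mathbb E_kW^+\le W-\alpha\eta g+\alpha\Big[\alpha^2\omega D\Big(\frac{4\delta^2}p+\sigma^2\Big)+(1-d)\delta^2+\frac{\alpha\beta D\sigma^2}{2m}\Big].$$

Take expectations, sum over $k=0,\dots,K$, and divide by $\alpha(K+1)$. ∎

**Recovering [Z, Thm. 4.12].** That theorem has parameters $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_4>1$ and $\Gamma_3>0$, where $\eta_0:=\frac12-\zeta^2(1-d)\ge\frac12(1-\Gamma_0^{-1})$ [Z, App. H.6]. Its learning-rate conditions [Z, Prop. G.6], evaluated at the uniform bounds $d,D,\tilde\rho$, imply

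$$\alpha\beta\le\tfrac12,\qquad16\Gamma_1^2(1+\tilde\rho)\alpha^2\beta^2D\le(1-\tilde\rho)^2,\qquad16\Gamma_4^2\alpha^2\beta^2\zeta^2D^2\le\eta_0(1-\Gamma_1^{-2})(1-\tilde\rho)^2 .$$

The second condition and (12) give $2\alpha^2\beta^2D\le p^2/\Gamma_1^2$. Using $1-\tilde\rho\le2p$, and then the third condition, we obtain

$$\omega\le\frac{\beta^2D}{(1-\tilde\rho)(1-\Gamma_1^{-2})}\le\frac{\beta^2D(1+\Gamma_3)}{(1-\tilde\rho)(1-\Gamma_1^{-1})},$$

$$\eta\ge\eta_0(1-\Gamma_4^{-2})\ge\tfrac12(1-\Gamma_0^{-1})(1-\Gamma_2^{-1})(1-\Gamma_4^{-2}).$$

The right-hand sides are the constants $mw_2$ and $w_1$ of [Z]. Its remaining constants satisfy

$$w_3=mD(16\chi\delta^2+\sigma^2)\ge mD\Big(\frac{4\delta^2}p+\sigma^2\Big),\qquad w_4=(1+\Gamma_3)\delta^2\ge\delta^2,\qquad w_5=\frac{\beta D\sigma^2}{2m}.$$

After division by $\eta$, each term in Theorem 4.6 is therefore at most the corresponding term in [Z, Thm. 4.12].
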